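# Bayesian Learning with Two Classes of Histories: Convergence to Logit Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many classes a conditioning rule needs for ordinary Bayesian updating on the strategies it generates to lead to equilibrium. One class gives smooth fictitious play, which can cycle. We show that two classes are enough. Given only the action sets, we assign to each player a partition of histories into two classes. The others believe that he plays one unknown mixed action in each class, with any prior density bounded above and away from zero. If players optimize with logit perturbations, then for almost every finite stage game and all discount factors below one, beliefs and continuation strategies converge almost surely to a single logit equilibrium. The partitions must differ across players: a common partition fails on an open set of games, however fine it is.

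## 1 Introduction

We show that a textbook statistical model suffices for Bayesian players to learn equilibrium in almost every repeated game. Each player believes that each opponent draws actions from one of two urns of unknown composition, and that a known rule selects the urn from the history. For suitable rules, which depend only on the action sets, smooth optimal behavior converges to equilibrium. The prior densities are essentially arbitrary.

Kalai and Lehrer (1993) derive convergence from an assumption relating beliefs to true play, and Nachbar (1997, 2005) and Foster and Young (2001) show how demanding such assumptions are. Jordan (1995) obtains convergence in almost every game from beliefs that form a Bayesian equilibrium. Noguchi (2007, 2015) constructs payoff-independent beliefs under which smooth optimizers converge to $\varepsilon$-Nash equilibrium in every game. His building blocks are *conditioning rules*, that is, finite partitions of histories. His players pass through infinitely many ever finer rules, and revise their forecasts by tests and random search. This raises a question: could one keep a single rule for each player, put the uniform prior on the strategies it generates, and leave the rest to Bayes' formula?

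With one class this is smooth fictitious play. It converges in special classes of games (Hofbauer and Sandholm (2002)) but not in general (Jordan (1993), Benaïm and Hirsch (1999)). With several classes it is a version of the conditional smooth fictitious play of Fudenberg and Levine (1999), the closest earlier work. They prove consistency properties and relate long-run play to correlated equilibrium. Their working paper also observes that cycles can persist when players classify histories alike, and reports an example that converges when they do not. We know of no general convergence theorem for this model. Other modifications of learning dynamics stabilize equilibria locally, with parameters fitted to the game (Shamma and Arslan (2005), Toonsi and Shamma (2023)). Our result is global, and one profile of rules serves almost every game.

The construction draws on two sources. From Foster and Young (2003) and Noguchi we take the device of trying candidates until one survives its tests. From geometric control we take the accessibility theorem of Krener (1974), the universal nonsingular controls of Sontag (1992), and the idea of steering onto a stable manifold (Ott, Grebogi and Yorke (1990)). Zhang, Du and Dong (2026) study the controllability of learners whose payoffs the controller can affect. Our rules only decide which sample is consulted and updated.

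Two steps are specific to this setting. A degree argument shows that one nearly frozen sample suffices to steer the other to an equilibrium. If that equilibrium is unstable, the two samples can then be kept on opposite sides of it, each cancelling the other's deviation in turn.

Our theorem does not contain Noguchi's. It concerns logit perturbations, excludes a null set of games, and does not provide his learning of arbitrary learnable sets. In exchange, the beliefs are elementary, prediction is asymptotically exact, and play has a limit.

Sections 2 and 3 present the model and the result. Section 4 constructs the rules, and Section 5 specifies the games covered. Sections 6 and 7 prove convergence. Section 8 turns to negative results. The longer proofs are in the appendices.

## 2 The Model and Concepts

### 2.1 Basic model

There are $I\ge2$ players, with finite action sets $A_i$ of size at least two and stage payoffs $u_i$. We label them so that $\#A_1$ is largest. Monitoring is perfect. Let $H$ be the set of finite histories, $h_t$ a history of length $t$, and $h\cdot h'$ a concatenation. A strategy is a map $\sigma_i:H\to\Delta(A_i)$.

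Put $X:=\prod_i\Delta(A_i)$. Let $V_i$ be the space of vectors in $\mathbb R^{A_i}$ with coordinate sum zero, and put $V:=\bigoplus_iV_i$, $d_i:=\dim V_i$ and $d:=\dim V$. Payoffs are extended multilinearly to the affine space $X+V$. We use the maximum norm unless stated otherwise.

### 2.2 Conditioning rules and prior beliefs

We attach a conditioning rule $\mathcal P_j$ to each player $j$ whose behavior is to be predicted. A rule with two classes is a map $k_j:H\to\{0,1\}$, and class $k_j(h_{t-1})$ is *active* for $j$ in period $t$. A strategy is *generated* by $\mathcal P_j$ if it has the form $h\mapsto\pi_j^{k_j(h)}$, where $\pi_j^0,\pi_j^1\in\Delta(A_j)$.

**Definition 1** *A prior belief of player $i$ is standard if, according to it, each $j\ne i$ uses a strategy generated by $\mathcal P_j$, the pairs $(\pi_j^0,\pi_j^1)$ are independent across $j$, and each pair has a Lebesgue density bounded above and away from zero.*

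Player $i$'s forecast $\rho^i_j(h)$ is the posterior mean of $\pi_j^{k_j(h)}$. The *count* $n_j^k(h)$ is the number of periods of $h$ in which class $k$ was active for $j$. The *frequency* $x_j^k(h)$ is the empirical distribution of $j$'s actions in those periods, taken to be uniform if there are none. For $k=k_j(h)$,

$$\|\rho^i_j(h)-x_j^k(h)\|\le C\,(n_j^k(h)+1)^{-1/2}.\tag{1}$$

Indeed, under the uniform prior the posterior is Dirichlet, and the posterior mean of $\|\pi_j^k-x_j^k\|$ obeys this bound. Any other standard posterior is at most a constant multiple of that one.

### 2.3 Smooth optimal behavior

Player $i$ has a discount factor $\delta_i\in[0,1)$. His payoff in each period is perturbed by $\lambda_i>0$ times the entropy of his mixed action. His *true strategy* $\sigma_i^*$ maximizes the expected discounted sum of perturbed payoffs against $\rho^i$. By dynamic programming,

$$\sigma_i^*(h)[a_i]\ \propto\ \exp\Big(\lambda_i^{-1}\,\mathbb E_{a_{-i}\sim\rho^i(h)}\big[u_i(a_i,a_{-i})+\delta_iU_i(h\cdot(a_i,a_{-i}))\big]\Big),\tag{2}$$

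where $U_i$ is the bounded optimal continuation value.

Define $B:X+V\to X$ by $B_i(x)[a_i]\propto\exp(u_i(a_i,x_{-i})/\lambda_i)$. A fixed point of $B$ is a *logit equilibrium* (McKelvey and Palfrey (1995)), or simply an equilibrium. Its repetition is an exact equilibrium of the perturbed repeated game.

## 3 Main Result

**Theorem 1** *There exist conditioning rules $\mathcal P_1,\dots,\mathcal P_I$, each with two classes and depending only on the action sets, with the following property. For any $(\lambda_i)_i$, almost every $(u_i)_i$, all discount factors and all standard beliefs, there is almost surely a logit equilibrium $x^*$ such that*

$$\rho^i_j(h_t\cdot h)\to x_j^*\quad\text{and}\quad\sigma_j^*(h_t\cdot h)\to x_j^*\qquad(t\to\infty)$$

*for all $i\ne j$ and all $h\in H$.*

In particular, beliefs weakly merge with true play. Convergence in Noguchi's sense also follows.

**Corollary 1** *In the setting of Theorem 1, let $\varepsilon>\max_i\lambda_i\log\#A_i$. Almost surely, for all large $t$, the true continuation strategies after $h_t$ form an $\varepsilon$-Nash equilibrium of the unperturbed repeated game with averaged discounted payoffs.*

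**Proof.** A best reply to $x^*_{-i}$ gains at most $\lambda_i\log\#A_i$ over $x_i^*$. Pointwise convergence of continuation strategies implies convergence of discounted payoffs, uniformly over deviations. ■

For two myopic players the theorem has a matching interpretation. Take two row agents and two column agents, each a smooth fictitious player who remembers only his own matches. Let $k_2$ select the row agent and $k_1$ the column agent. Then a scheduler who observes actions but knows no payoffs brings play to equilibrium in almost every game. For random matching, in contrast, Fudenberg and Takahashi (2011) give conditions under which populations behave asymptotically like single agents.

From now on we divide $u_i$ by $\lambda_i$ and assume $\lambda_i=1$.

## 4 Formation of the Conditioning Rules

### 4.1 Rounds and programs

Classes are assigned in *rounds* of two kinds. Write $k'=1-k$.

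- A *solo round* for $k$ is one period in which class $k$ is active for everybody.
- A *listening round* for $k$ has $I$ periods. In the $j$-th, class $k$ is active for player $j$ and class $k'$ for everybody else.

Between rounds, the counts $n^k=n_j^k$ do not depend on $j$. Write $x^k=(x_j^k)_j$. The class with the smaller count is *light* and the other is *heavy*, with class 1 light in a tie. The *ratio* is the heavy count divided by the light count.

A *program* is a nonempty finite list of segments, followed by a closing segment. Each listed segment specifies a kind of round, a class (the initially light or the initially heavy one), and a length $\theta>0$. It lasts $\lceil\theta N\rceil$ rounds, where $N$ is the light count at the start of the program. In the *closing segment*, a specified class plays solo rounds until its count is at least $\Lambda$ times the other count. The integer $\Lambda$ is the *closing ratio*. The factor by which this segment multiplies the count is the *closing factor*. A program is *rational* if its lengths are rational.

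### 4.2 Plans and epochs

A *box* is a product of open intervals with rational endpoints, intersected with the space in question.

A *table* consists of an integer $\Lambda\ge16$, a rational $r\ne0$, an integer $D$, and a finite list of boxes in $V\times V$, each with a rational program of closing ratio $\Lambda$.

A *plan* consists of a finite union $Q$ of boxes in $X$, an integer $\Lambda_0\ge2$, and a finite list of boxes in $X\times X$, each with a rational program and a table.

There are countably many plans. Fix a sequence in which each occurs infinitely often. Play is divided into epochs, and epoch $s$ uses the $s$-th plan.

The rules observe frequencies with a delay. The *reading* in period $t$ consists of the frequencies after $h_{t-\lceil\sqrt t\rceil}$. The readings of a time interval include the one in the period just after it. Epoch $s$ has up to three phases.

**Watch phase.** Only solo rounds for class 0 are played. Once $n^0\ge\max(n^1,1)$, they are grouped into blocks $l=1,2,\dots$, each of which doubles $n^0$. Block $l$ is *restless* if its readings of $x^0$ have diameter greater than $l^{-2}$.

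After $s$ blocks are complete, the entry phase starts as soon as a reading of $x^0$ lies in $Q$. If $L$ is the first restless block with $L\ge2s$, and the entry phase has not started by the end of block $2L$, the epoch ends.

**Entry phase.** Class 1 plays solo rounds until $n^1\ge n^0/\Lambda_0$. Find the first box of the plan that contains the reading of $(x^0,x^1)$, run its program, and adopt its table. If there is no such box, the epoch ends.

**Holding phase.** This phase consists of cycles $m=0,1,\dots$. Put $r_m:=r(-1/2)^m$. At the start of cycle $m$, let $x'$ and $x''$ be the readings of the light and heavy frequencies. Let $x'''$ be the reading of the now heavy class made when its count first reached half its current value. Form the *signal*

$$\big((x'-x'')/r_m,\ (x''-x''')/r_m\big),$$

and run the program of the first box of the table containing it. The epoch ends if there is no such box. It also ends, after the program, if the readings of the two classes during the program together form a set of diameter greater than $D2^{-m}$.

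This defines $k_1,\dots,k_I$ on all of $H$, using only the action sets.

### 4.3 True strategies and mean dynamics

The delay removes the incentive to influence one's own future forecasts, as transition phases do in Noguchi (2007). Let $y_t\in X$ be the profile of frequencies, after $h_{t-1}$, of the classes active in period $t$.

**Lemma 1** *(i) For every history, $\|\sigma_i^*(h_{t-1})-B_i(\rho^i(h_{t-1}))\|\le C\delta_i^{\sqrt t}$.*

*(ii) Almost surely, for all $j$ and $k$,*

$$n_j^k(h_t)\,x_j^k(h_t)=\sum_{t'\le t:\ k_j(h_{t'-1})=k}B_j(y_{t'})+O(t^{2/3}).\tag{3}$$

**Proof.** (i) The history $h_{t-1}$ determines the active classes through period $t+\lceil\sqrt t\rceil-1$. Player $i$'s forecasts depend only on the active classes and his opponents' actions, so he expects no reaction to his own actions in these periods. Hence $U_i(h_{t-1}\cdot(a_i,a_{-i}))$ varies with $a_i$ by at most $C\delta_i^{\lceil\sqrt t\rceil-1}$. Apply (2).

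(ii) By Azuma's inequality and the Borel–Cantelli lemma, replacing realized actions by true mixed actions changes the left side by $O(t^{2/3})$. By (i) and (1), replacing the latter by $B_j(y_{t'})$ changes it by $O(\sqrt t)$. ■

Call a path *typical* if it satisfies (3). The rest of the proof is deterministic. With time measured in rounds, define the *mean dynamics* by

$$\begin{aligned}
\text{solo for }k:\quad&\dot n^k=1,&&\tfrac{d}{dt}(n^kx^k)=B(x^k),\qquad\text{class $k'$ unchanged};\\
\text{listening for }k:\quad&\dot n^k=1,&&\tfrac{d}{dt}(n^kx^k)=B(x^{k'}),\\
&\dot n^{k'}=I-1,&&\tfrac{d}{dt}(n^{k'}x_i^{k'})=\sum_{j\ne i}B_i(x_j^k,x_{-j}^{k'}).
\end{aligned}\tag{4}$$

In the mean dynamics, segment lengths are not rounded.

**Lemma 2** *Fix a typical path, a program and a number $R\ge1$. Suppose the program starts with counts $N$ and $RN+O(1)$. Throughout the program, frequencies and readings are within $O(N^{-1/3})$ of the mean dynamics started from the same frequencies and the counts $N,RN$. The same holds for $x^0$ in a watch block that starts with $n^0=N$.*

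**Proof.** Calendar time is $O(N)$, and the counts involved are at least $N$. After division by $N$, increments of (3) give the integral form of (4) with error $O(N^{-1/3})$. Apply Gronwall's inequality. Readings differ from current frequencies by $O(N^{-1/2})$. ■

## 5 Conditions for Convergence

At an equilibrium $x^*$, let $J:=DB(x^*):V\to V$ and $M:=J-\mathrm{Id}$. The diagonal blocks of $J$ are zero. For distinct $a,b\in A_i$, define

$$c_{iab}(w):=\frac{w_i[a]}{x_i^*[a]}-\frac{w_i[b]}{x_i^*[b]}.$$

Let $\mathcal C$ consist of these functionals and the differences $c_{iab}-c_{ja'b'}$ with $i\ne j$. None of them vanishes identically on $V$. Call the game *regular* if the following hold at every equilibrium.

**Condition 1.** *No eigenvalue of $J$ has real part one.*

**Condition 2.** *No member of $\mathcal C$ annihilates a complex eigenvector of $J$ with nonzero eigenvalue.*

**Condition 3.** *$\ker J^d\subset V_1$.*

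**Lemma 3** *Almost every game is regular.*

**Proof.** See Appendix A. ■

Fix a regular game. By Condition 1, equilibria are hyperbolic zeros of $F(x):=B(x)-x$, so there are finitely many. Let $E$ be the unstable subspace of $M$, and $P$ the projection onto $E$ along the stable subspace. A vector $v\in E$ is *cyclic* if $v,Jv,J^2v,\dots$ span $E$. We allow $E=\{0\}$ throughout.

Call $w\in V$ *separating* if $c(Jw)\ne0$ for all $c\in\mathcal C$. Separating vectors form an open cone.

**Lemma 4** *(i) If $w\notin\ker J^d$, then $e^{\tau M}w$ is separating for some $\tau>0$.*

*(ii) If $w$ is separating, the curve $s\mapsto B(x^*+sw)$, $s\in\mathbb R$, lies in no affine hyperplane of $X+V$.*

**Proof.** See Appendix A. ■

## 6 Reaching and Holding an Equilibrium

This section concerns the mean dynamics.

### 6.1 Steering the light class

Let $\varphi_\tau$ be the flow of $F$ on $X+V$. For $z\in X$, put $\psi^z_\tau(y):=z+e^{-\tau}(y-z)$. Both flows are analytic and map $X$ into itself for $\tau\ge0$.

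Solo rounds that multiply a count by $e^\tau$ apply $\varphi_\tau$ to its frequency. Listening rounds for the light class that do so apply $\psi_\tau^z$ in the limit of an infinite ratio, where $z=B(x)$ and $x$ is the heavy frequency. In that limit $x$ does not move.

A *$z$-word* is a finite composition of maps $\varphi_\tau$ and $\psi^z_\tau$ with positive durations $\tau$. It is *nonsingular at $y$* if the derivative of its value at $y$ with respect to the durations has rank $d$.

**Lemma 5** *Suppose that $z\in X$ and $z_{-1}\ne x^*_{-1}$ for every equilibrium $x^*$. Then some $z$-word, nonsingular at $z$, maps $z$ into the stable manifold of an equilibrium.*

**Lemma 6** *Let $x^*$ be an equilibrium, and let $x\in X$ satisfy $B(x)\ne x^*$. Then $P(\Phi(x)-x^*)$ is cyclic for some $x^*$-word $\Phi$.*

**Proofs.** See Appendix B. ■

### 6.2 Holding both classes near an equilibrium

The *position at scale $r$* is the pair $(p,q)$ for which the light frequency is $x^*+rp$ and the heavy frequency is $x^*+rq$. In these coordinates (4) extends smoothly to $r=0$, where it is linear in $(p,q)$.

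**Lemma 7** *Let $w\in V$, with $Pw$ cyclic. There exist $q_0\in E$, a compact set $K\subset V\times V$ with $(w+Jq_0,q_0)$ in its interior, an integer $\Lambda\ge16$, and $r_1>0$ with the following property.*

*Suppose that $|r|\le r_1$, the ratio is at least $\Lambda$, and the position at scale $r$ lies in $K$. Then some program exchanges the light and heavy classes and leads to a position at scale $-r/2$ in the interior of $K$. It has closing ratio $\Lambda$ and closing factor at least $4$.*

**Proof.** See Appendix C. ■

The rules do not know $x^*$, but the signal determines the position approximately. After a closing segment with factor greater than two, the signal in the mean dynamics is

$$\Gamma_r(p,q):=\Big(p-q,\ q-\frac{\varphi_{-\log2}(x^*+rq)-x^*}{r}\Big).$$

As $r\to0$, it converges uniformly on $K$ to $\Gamma_0(p,q)=(p-q,(\mathrm{Id}-2^{-M})q)$. This linear map is invertible by Condition 1.

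Apply Lemma 7, with $r=0$ and ratio $\Lambda$, at each $(p,q)\in K$. By continuity, the program can be made rational with closing factor greater than $3$. For all small $r$, it sends an open neighborhood of $(p,q)$ into a fixed compact subset of the interior of $K$. Choose a box around $\Gamma_0(p,q)$ whose closure lies in the $\Gamma_0$-image of that neighborhood. Finitely many such boxes cover $\Gamma_0(K)$. Thus there are $\beta>0$ and $r_0\in(0,r_1]$ such that:

> **(H)** If $0<|r|\le r_0$, the ratio is $\Lambda$, and the position $(p,q)$ at scale $r$ lies in $K$, then every point within $\beta$ of $\Gamma_r(p,q)$ lies in a listed box. The program of any such box leads to a position at scale $-r/2$ whose $\beta$-neighborhood lies in $K$.

During these programs both frequencies stay within $C|r|$ of $x^*$, for some constant $C$. Together with $\Lambda$, a rational $r$ with $0<|r|\le r_0$, and an integer $D>2C|r|+1$, this list forms a table. We call such a table *correct*.

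### 6.3 Entry

Put

$$\omega(x):=\min_{x^*}\|B(x)_{-1}-x^*_{-1}\|,$$

where the minimum is over equilibria.

**Lemma 8** *Let $\omega(x)>0$. There is a correct table, with associated $K$, $\Lambda$ and $r$, for which the following holds whenever the heavy frequency is close enough to $x$ and the ratio is large enough. From every light frequency, some program with closing ratio $\Lambda$ and closing factor at least $4$ leads to a position at scale $r$ in the interior of $K$.*

**Proof.** See Appendix C. ■

## 7 Convergence to Logit Equilibrium

### 7.1 A plan that fits the game

Fix $\eta>0$, small in a sense that depends only on the game and is specified in the next proof. Choose a finite union of boxes $Q$ with

$$\{\omega\ge\eta/2\}\subset Q\subset\{\omega\ge\eta/3\}.$$

By compactness, one ratio $\Lambda_0\ge2$ is large enough for Lemma 8 throughout $\{\omega\ge\eta/4\}$. For each point of $\{\omega\ge\eta/4\}\times X$, we obtain a correct table and a program. Make the program rational, keeping its closing factor greater than $3$. It sends a neighborhood of that point into a compact subset of the interior of the corresponding $K$. Choose a box around the point with closure inside that neighborhood, and pass to a finite subcover. We call the resulting plan the *fitting plan*.

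### 7.2 Some epoch never ends

**Lemma 9** *On every typical path, some epoch lasts forever.*

**Proof.** Otherwise there are arbitrarily large $s$ such that epoch $s$ uses the fitting plan and ends. We show that for large $s$ it cannot end in any phase.

*Watch phase.* Suppose that the epoch ends after block $2L$, where $L\ge2s$ is restless. The readings in blocks $s+1,\dots,2L$ avoid $Q$, so $\omega(x^0)<\eta$ throughout these blocks.

Distinct equilibria have distinct components $x^*_{-1}$. Take $\eta$ less than a third of the least distance between these components. Since $x^0$ moves in vanishing steps, a single equilibrium satisfies $\|B(x^0)_{-1}-x^*_{-1}\|<\eta$ throughout.

Choose $\ell$ with $2^{-\ell}\le\eta$. By (3), $\|x^0_{-1}-x^*_{-1}\|\le3\eta$ from the end of block $s+\ell$ on. Applying (3) to player 1 then gives $\|x^0-x^*\|\le C\eta$ from the end of block $s+2\ell$ on, where $C$ depends only on the game.

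Let $\xi_l$ be $x^0-x^*$ at the end of block $l$. By Lemma 2, for $s+2\ell\le l<2L$,

$$\xi_{l+1}=2^M\xi_l+O(\eta\|\xi_l\|)+O(2^{-l/3}).$$

The constant in the first error depends only on the game. Choose a norm with $|\xi|=\max(|P\xi|,|\xi-P\xi|)$ in which $2^M$ strictly contracts $\ker P$ and $2^{-M}$ strictly contracts $E$. Estimate the stable part of $\xi_l$ from $\xi_{l-1}$, and its unstable part from $\xi_{l+1}$. For small $\eta$, this gives $\alpha<1$ such that

$$|\xi_l|\le\alpha\max(|\xi_{l-1}|,|\xi_{l+1}|)+O(2^{-l/3}),\qquad s+2\ell<l<2L.$$

Iterating $\lfloor L/4\rfloor$ times from $l=L-1$ yields $|\xi_{L-1}|=O(\alpha^{L/4}+2^{-L/4})$. By Lemma 2, the readings in block $L$ have diameter of the same order. For large $s$ this is less than $L^{-2}$, a contradiction.

*Entry phase.* When this phase starts, $\omega(x^0)\ge\eta/4$ and $n^0\ge2^s\max(n^1,1)$. After the solo rounds for class 1, the counts are therefore $N$ and $\Lambda_0N+O(1)$, with $N\ge2^s/\Lambda_0$.

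For large $s$ the reading lies in a box of the plan, and the actual frequencies lie in the neighborhood on which that box's program works. By Lemma 2, the program ends with ratio exactly $\Lambda$ and a position at scale $r$ in $K$.

*Holding phase.* Let $N_m$ be the light count at the start of cycle $m$. We claim that at that time the ratio is $\Lambda$, the position at scale $r_m$ lies in $K$, and $N_m\ge16^mN$. This holds for $m=0$.

Suppose it holds up to $m$. The plan contains finitely many programs. So, by Lemma 2, the errors in the current signal and in the outcome of the next program, in units of $|r_m|$, are

$$O\big(2^m(16^mN)^{-1/3}\big)=O(N^{-1/3}),$$

uniformly in $m$. For large $s$ they are smaller than $\beta$. By (H), the signal lies in a box and the next position lies in $K$. The choice of $D$ ensures that the diameter test is passed. The old heavy class becomes light, so $N_{m+1}\ge\Lambda N_m$. The claim follows by induction, and the epoch never ends. ■

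### 7.3 Proof of Theorem 1

Fix a typical path and consider its last epoch, which need not use the fitting plan.

If its watch phase lasts forever, the readings in each block $l\ge2s$ have diameter at most $l^{-2}$. Consecutive blocks share a reading, so $x^0$ converges, while class 1 is never active again. If its holding phase lasts forever, the bounds $D2^{-m}$ show in the same way that $x^0$ and $x^1$ converge to a common limit.

In either case, $y_t$ and the overall empirical frequencies converge to the same point $x^*$. By (3), the latter also converge to $B(x^*)$. Hence $x^*$ is an equilibrium.

Fix $h\in H$. For large $t$, the delay ensures that the class active for $j$ after $h_t\cdot h$ is the one active on the realized path at the same date. Its count tends to infinity, so its frequency after $h_t\cdot h$ tends to $x_j^*$. By (1), $\rho^i_j(h_t\cdot h)\to x_j^*$. By Lemma 1(i), $\sigma_j^*(h_t\cdot h)\to B_j(x^*)=x_j^*$. Lemmas 1(ii) and 3 complete the proof. ■

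## 8 Relation to Impossibility Results

The following proposition shows that two is the least number of classes for which Theorem 1 holds in general, and that the rules must differ. It combines the observation of Fudenberg and Levine mentioned in Section 1 with the known instability of Jordan's game (Jordan (1993), Benaïm and Hirsch (1999)).

**Proposition 1** *There is a nonempty open set of $2\times2\times2$ games with the following property. If $\mathcal P_1=\mathcal P_2=\mathcal P_3$ is any conditioning rule, priors are uniform, and players are myopic, then forecast errors tend to zero with probability zero. For the rule with one class, this holds at all discount factors.*

**Proof.** Let $u_i=8$ if $a_i\ne a_{i+1}$ and $u_i=0$ otherwise, with indices modulo 3. A composition of three decreasing maps is decreasing, so the uniform profile is the only equilibrium. The eigenvalues of $M$ are $-5$ and $1\pm2\sqrt{-3}$. Uniqueness and hyperbolic instability persist in nearby games.

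Indexed by its own count $n$, the forecast in each class follows the recursion

$$x_{n+1}=x_n+\frac{F(x_n)+\zeta_{n+1}}{n+3}.$$

Here the $\zeta_n$ are bounded martingale differences with uniformly positive definite conditional covariance on $V$. If the class is active only finitely often, extend the recursion with fresh randomness. By Pemantle (1990), such a recursion with smooth drift converges to a given linearly unstable zero with probability zero.

Some class is active infinitely often. Vanishing forecast errors would give $F(x_n)\to0$ in that class, and hence convergence to the unique equilibrium. Finally, with one class no player expects his actions to affect his opponents, so discounting is irrelevant. ■

Our rules escape this argument because they react to deviations that stay much larger than the sampling noise. Theorem 1 is also consistent with Foster and Young (2001), whose players optimize exactly, and with Nachbar (1997, 2005), since we do not require the true strategies to lie in a rich learnable set.

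The rules use unbounded memory and are chosen jointly. We do not know whether rules computed by finite automata can suffice, or whether the null set in Theorem 1 can be removed.

## Appendix A

**Proof of Lemma 3.** Identify $V$ with the payoffs of the form $u_i(a)=b_i[a_i]$, $b\in V$. Let $\mathcal U$ be a linear complement in the space of all payoffs. For $\bar u\in\mathcal U$ and interior $x\in X$, a unique $b(\bar u,x)\in V$ makes $x$ an equilibrium of $\bar u+b$. The map $(\bar u,x)\mapsto\bar u+b(\bar u,x)$ is smooth between spaces of equal dimension, so it maps null sets to null sets. It therefore suffices to show that the semialgebraic set of pairs $(\bar u,x)$ violating a condition is null.

Fix $x$, and let $\mathcal J$ be the space of linear maps on $V$ with zero diagonal blocks. The $(i,j)$ block of $J$ is

$$w_j\mapsto(\operatorname{diag}x_i-x_ix_i^\top)\big(\bar u_i(a,w_j,x_{-ij})\big)_{a\in A_i}.$$

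This formula is linear in the payoffs and vanishes on the payoffs in $V$. Sums of pairwise interactions produce every member of $\mathcal J$. Thus $\bar u\mapsto J$ is a linear surjection onto $\mathcal J$. By Fubini's theorem, it suffices to verify each condition for almost every $J\in\mathcal J$.

*Condition 1.* Each line through the origin contains only finitely many violations.

*Condition 2.* Fix $c\in\mathcal C$ and work over $\mathbb C$. Suppose $Jw=\mu w$ with $\mu\ne0$ and $w\ne0$. Since the diagonal blocks vanish, $w$ has at least two nonzero blocks. For such $w$, the map $J\mapsto Jw$ is onto, so $Jw=\mu w$ imposes $d$ independent linear equations on $J$.

The pairs $(\mu,[w])$ with $c(w)=0$, where $[w]$ is the line through $w$, form a variety of dimension $d-1$. Hence the violating matrices lie in a proper algebraic subset of the complexification of $\mathcal J$. Its real points form a null set.

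*Condition 3.* Put $m:=\max(0,2d_1-d)$. Since $J$ maps $V_1$ into a space of dimension $d-d_1$, we have $\dim(V_1\cap\ker J)\ge m$. It suffices that zero have algebraic multiplicity at most $m$. This holds if the coefficient of degree $m$ in the characteristic polynomial is nonzero. That coefficient is a polynomial in $J$, so one example suffices.

If $m=0$, order a basis by blocks and shift it cyclically by $d_1$ places. Every vector leaves its block, because $d_i\le d_1\le d/2$. If $m>0$, exchange the $d-d_1$ basis vectors outside $V_1$ with as many inside $V_1$, and send the remaining $m$ to zero. ■

**Proof of Lemma 4.** (i) Suppose that $c(Je^{\tau M}w)$ vanishes identically in $\tau$. Then $c\circ J$ vanishes on the smallest $J$-invariant subspace containing $w$. Since $w\notin\ker J^d$, the complexification of this subspace contains an eigenvector with nonzero eigenvalue. This contradicts Condition 2. Hence each of these finitely many analytic functions has isolated zeros.

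(ii) Put $g_{ia}(s):=u_i(a,(x^*+sw)_{-i})$. These are polynomials, and

$$g_{ia}'(0)-g_{ib}'(0)=c_{iab}(Jw)\ne0\qquad(a\ne b).$$

As $s\to\infty$, the actions of each player are therefore strictly ranked, with payoff gaps tending to infinity. Let $b_i$ be the top action.

Suppose that $\sum_if_i\cdot B_i(x^*+sw)$ is constant, where at least one $f_i\in\mathbb R^{A_i}$ is not a constant vector. The constant must equal the limit $\sum_if_i[b_i]$. For each nonconstant $f_i$, let $a_i$ be the highest action with $f_i[a_i]\ne f_i[b_i]$. Then

$$f_i\cdot B_i(x^*+sw)-f_i[b_i]\ \sim\ (f_i[a_i]-f_i[b_i])\exp\big(g_{ia_i}(s)-g_{ib_i}(s)\big).$$

Since $w$ is separating, the exponents of distinct players differ by nonconstant polynomials. One term therefore dominates all the others, and their sum cannot vanish. ■

## Appendix B

We use the following two results.

- *Accessibility* (Krener (1974); see Sontag (1998), Chapter 4). Suppose the Lie algebra generated by a family of smooth vector fields spans the tangent space everywhere. Then at each point there are nonsingular compositions of their flows, with positive durations of arbitrarily small sum.
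- *Noetherian property* (Frisch (1967)). The ring of germs of real analytic functions along a compact semianalytic set, such as $X$, is Noetherian.

We also use the Hartman–Grobman theorem, and the $C^1$-continuous dependence of the local stable and unstable manifolds of a hyperbolic fixed point on the map (Palis and de Melo (1982)).

**Proof of Lemma 5.** *Step 1: the Lie algebra has full rank.* Let $\mathfrak g$ be generated by $F$ and $Z(y):=z-y$, and put $T:=\{Y(z):Y\in\mathfrak g\}$. The operator $\operatorname{ad}Z$ multiplies a homogeneous field of degree $m$ in $y-z$ by $1-m$.

Let $w\in T$ and $n\ge0$. Applying a suitable polynomial in $\operatorname{ad}Z$ to a field with value $w$ at $z$ gives a member of $\mathfrak g$ of the form $w+O(\|y-z\|^{n+1})$. Bracketing it with $F$ a total of $n$ times shows that $D^nF(z)[w,\dots,w]\in T$. By analyticity, $F(z+T)\subset T$, so $B$ maps $z+T$ into itself.

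By Brouwer's theorem, $(z+T)\cap X$ contains an equilibrium $x^*$. The subspace $T$ is $J$-invariant and contains $z-x^*\notin V_1$. By Condition 3 and Lemma 4(i), it contains a separating vector. By Lemma 4(ii), $T=V$.

Now take any $y$, and let a linear functional $f$ annihilate $Y(y)$ for all $Y\in\mathfrak g$. The analytic function $\tau\mapsto e^\tau f(Y(\psi_\tau^z(y)))$ has derivatives $f(((\operatorname{ad}Z)^nY)(y))=0$ at zero. It therefore vanishes identically. Letting $\tau\to\infty$ gives $f(Y(z))=0$ for all $Y$, so $f=0$. Thus $\mathfrak g$ has full rank everywhere.

*Step 2: for each $\gamma>0$, some word of total duration less than $\gamma$ is nonsingular at every point of $X$.* This is the idea of Sontag (1992). The singular set of a word $\Phi$ is the zero set of an analytic function, the sum of the squared $d\times d$ minors of its derivative with respect to the durations. Appending factors can only shrink this set, since flows are diffeomorphisms.

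If $y\in X$ is singular, append a word nonsingular at $\Phi(y)$, keeping the total duration below $\gamma$. This removes $y$ from the singular set. If the procedure never stopped, the successive analytic functions would generate a strictly increasing chain of ideals. This contradicts the Noetherian property. Let $\Phi_\gamma$ be the resulting word.

*Step 3: a fixed point in the reachable set.* Let $O$ be the set of points $\Phi(z)$, where $\Phi$ ranges over words nonsingular at $z$. It is nonempty, open, contained in $X$, and invariant under all words. Its closure $\bar O$ is invariant under all words and under $y\mapsto z+s(y-z)$ for $s\in[0,1]$.

We claim that $\Phi_\gamma(\bar O)\subset O$. Let $y\in\bar O$. By nonsingularity and the implicit function theorem, any $y'\in O$ sufficiently near $y$ is sent to $\Phi_\gamma(y)$ by the same word with slightly different durations. This proves the claim.

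Fix $\tau>0$ with $\tau\max_X\|DF\|<1$. The maps

$$G_s(y):=\Phi_\gamma\big(\varphi_\tau(z+s(y-z))\big),\qquad0\le s\le1,$$

send $\bar O$ into $O$, so they have no fixed points on its boundary. Since $G_0$ is constant, $\mathrm{Id}-G_1$ has Brouwer degree one on $O$. Hence $\Phi_\gamma\circ\varphi_\tau$ has a fixed point $y_\gamma\in O$.

*Step 4: $O$ meets a stable manifold.* Let $\gamma\to0$. Then $\Phi_\gamma\circ\varphi_\tau\to\varphi_\tau$ in $C^1$ on $X$. Along a subsequence, $y_\gamma$ converges to a fixed point $x^*$ of $\varphi_\tau$.

The velocity along the orbit of $x^*$ has mean zero over $[0,\tau]$. Its maximum norm is therefore at most $\tau\max_X\|DF\|$ times itself, and so is zero. Thus $x^*$ is an equilibrium, and a hyperbolic fixed point of $\varphi_\tau$.

The local unstable manifold of $y_\gamma$ under $\Phi_\gamma\circ\varphi_\tau$ lies in $O$, because $O$ is an invariant neighborhood of $y_\gamma$. These manifolds converge in $C^1$ to the local unstable manifold of $x^*$. By transversality, they meet the stable manifold of $x^*$ for small $\gamma$. ■

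**Proof of Lemma 6.** Put $w:=x-x^*$, and suppose that $w\in\ker J^d$. By Condition 3, both $w$ and $Jw$ lie in $V_1$, so $Jw=0$. Payoff differences are affine along $V_1$, and their derivatives $c_{iab}(Jw)$ in the direction $w$ vanish. Thus $B(x)=x^*$, contrary to assumption.

By Lemma 4(i), some $e^{\tau M}w$ is therefore separating. For small $s>0$, so is

$$w':=\varphi_\tau(x^*+sw)-x^*=s\,(e^{\tau M}w+o(1)).$$

By Condition 2, each nonzero eigenvalue of $J$ has geometric multiplicity one. Up to scalars, there are thus finitely many complex left eigenvectors $f$ whose eigenvalues have real part greater than one. A vector $P\xi$ is cyclic if $f(\xi)\ne0$ for all of them, since every proper invariant subspace of $E$ is annihilated by one of them.

For each such $f$, consider the analytic function

$$(s',\tau')\mapsto f\big(\varphi_{\tau'}(x^*+s'w')-x^*\big).$$

If it vanished identically, its value and its $\tau'$-derivative at $\tau'=0$ would give $f(B(x^*+s'w')-x^*)=0$ for all $s'$. This contradicts Lemma 4(ii). Hence some $s'\in(0,1)$ and $\tau'>0$ make all these functions nonzero. The point $\varphi_{\tau'}(x^*+s'w')$ is the image of $x$ under an $x^*$-word with four factors. ■

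## Appendix C

**Proof of Lemma 7.** *Step 1: choice of $K$.* Put $v:=Pw$. The vectors $Je^{-\tau M}v$, $\tau>0$, span $E$, and

$$v=\int_0^\infty e^{-\tau}Je^{-\tau M}v\,d\tau.$$

Every nonzero functional on $E$ that is nonnegative on all these vectors is therefore positive at $v$. So $v$ lies in the interior, relative to $E$, of the convex cone they generate. Consequently there are $\tau_1>\dots>\tau_n>0$ and $\theta_l^*>0$ such that the vectors $e_l:=\frac12Je^{-\tau_lM}v$ span $E$ and $\sum_l\theta_l^*e_l=v$. If $E=\{0\}$, take $n=0$.

Choose affine functions $\theta_l$ on $E$ with $\theta_l(0)=\theta_l^*$ and

$$\sum_l\theta_l(\zeta)e_l=v+\zeta.$$

Choose $\kappa>0$ so that they are positive for $\|\zeta\|\le\kappa$. Take $S>0$ exceeding all $\tau_l$, and so large that $q_0:=-\frac12e^{-SM}v$ satisfies $\|Jq_0\|<\kappa/4$. For a small $\kappa'>0$, put

$$K:=\big\{(p,q):\ \|Pp-v\|\le\kappa/4,\ \ \|p-Pp\|\le\|w-v\|+1,\ \ \|q-q_0\|\le\kappa'\big\}.$$

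Then $(w+Jq_0,q_0)$ is interior to $K$.

*Step 2: the program.* Normalize the light count to one, and fix $\zeta\in E$ with $\|\zeta\|\le\kappa$. The heavy class plays solo rounds for total flow time $S$. At flow time $S-\tau_l$ it pauses, and the light class listens for length $\theta_l(\zeta)$. Finally the light class closes with ratio $\Lambda$.

We measure deviations from $x^*$ in units of $r$. The symbol $o(1)$ denotes a quantity that tends to zero as $\kappa',r\to0$ and $\Lambda\to\infty$, uniformly in the position, in $\zeta$, and in the initial ratio.

By (4), each listening segment moves the heavy deviation by $O(1/\Lambda)$. That deviation is therefore $-\frac12e^{-\tau_lM}v+o(1)$ during the $l$-th pause, and $-\frac12v+o(1)$ at the end. Just before closing, the light count is $m:=1+\sum_l\theta_l(\zeta)$, which is bounded. The light deviation $p^+$ satisfies

$$m\,p^+=p-\sum_l\theta_l(\zeta)e_l+o(1)=p-v-\zeta+o(1).\tag{5}$$

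The closing segment has flow time $\tau$ with $e^\tau\ge\Lambda^2/m$.

*Step 3: the closing segment.* We use the boundary value method of Shilnikov (1967). The rescaled flow is $\dot\xi=M\xi+R_r(\xi)$, where $R_r$ and its derivative are $O(|r|)$ on bounded sets. Write $P':=\mathrm{Id}-P$, and consider on $[0,\tau]$ the equation

$$\begin{aligned}\xi(t)={}&e^{tM}P'p^+-\tfrac12e^{(t-\tau)M}q_0\\&+\int_0^te^{(t-t')M}P'R_r(\xi(t'))\,dt'-\int_t^\tau e^{(t-t')M}PR_r(\xi(t'))\,dt'.\end{aligned}$$

Both kernels decay exponentially. For small $r$, the right side is therefore a contraction of a fixed ball in the supremum norm, uniformly in $\tau$. Its fixed point is a trajectory that depends continuously on $(p^+,\tau)$. It satisfies $P'\xi(0)=P'p^+$ and $P\xi(\tau)=-q_0/2$. Moreover, for some $c>0$,

$$\|P\xi(0)\|+\|P'\xi(\tau)\|=O(e^{-c\tau}+|r|).\tag{6}$$

By (5) and (6), the continuous map

$$\zeta\mapsto\zeta+m\,(Pp^+-P\xi(0))=Pp-v+o(1)$$

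sends the ball $\|\zeta\|\le\kappa$ in $E$ into itself. At a fixed point, $\xi(0)=p^+$, so the closing segment follows $\xi$.

The two classes have now exchanged roles, and the position at scale $-r/2$ is

$$\big(v+o(1),\ q_0+O(e^{-c\tau}+|r|)\big).$$

Choose first $\kappa'$ small, and then $\Lambda$ large and $r_1$ small. This position is then interior to $K$, and $e^\tau\ge4$. ■

**Proof of Lemma 8.** Put $z:=B(x)$. Lemma 5 gives an equilibrium $x^*$ and a $z$-word $\Phi$, nonsingular at $z$, with $\Phi(z)$ on the stable manifold of $x^*$. Lemma 6 gives an $x^*$-word $\Phi'$ such that $Pw$ is cyclic, where $w:=\Phi'(x)-x^*$.

Take $q_0$, $K$, $\Lambda$ and $r_0$ from Lemma 7 and (H). Choose a compact neighborhood $W$ of $x$ in $X$ such that

$$(\Phi'(x')-x^*+Jq_0,\ q_0)\in\operatorname{int}K\qquad\text{for all }x'\in W.\tag{7}$$

Call the initially heavy class 0. The program has four parts.

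*Part 1.* By nonsingularity, there is a closed ball around $\Phi(z)$ and a continuous choice of durations that sends $z$ to each target in this ball. Let class 1 listen until its count is multiplied by a large fixed factor, and then perform the word with these durations.

Choose the factor large. If the initial ratio is then large enough and $x^0$ is close enough to $x$, the frequency $x^0$ stays in $W$, and $x^1$ misses each target by less than half the radius. This is uniform in the initial $x^1$. By Brouwer's theorem, $x^1$ can be brought exactly to any point of the concentric ball $W'$ of half the radius.

*Part 2.* Fix a small rational $\varrho\in(0,r_0]$. The local unstable manifold of $x^*$ is tangent to $E$, so it contains a point $y=x^*+\varrho q_0+O(\varrho^2)$. Since $W'$ is a neighborhood of a point of the stable manifold, the Hartman–Grobman theorem gives $\operatorname{dist}(y,\varphi_\tau(W'))\to0$ as $\tau\to\infty$.

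Hence a suitable target in Part 1, followed by solo rounds for class 1, brings $x^1$ within $\varrho^2$ of $y$, with $n^1/n^0$ as large as we wish.

*Part 3.* Let $x'\in W$ be the current value of $x^0$. Class 0 performs $\Phi'$, and then listens until its count is multiplied by $1/\varrho$. If $n^1/n^0$ was made large enough, $x^1$ moves by at most $\varrho^2$ and the ratio stays above $\Lambda$. Thus throughout this part

$$B(x^1)=x^*+\varrho Jq_0+O(\varrho^2).$$

The word brings $x^0$ to $\Phi'(x')+O(\varrho)$. The final listening segment brings it to

$$x^*+\varrho\,\big(\Phi'(x')-x^*+Jq_0+O(\varrho)\big).$$

These errors are uniform over $x'\in W$. By (7), the position at scale $\varrho$ lies in $K$ if $\varrho$ is small.

*Part 4.* Apply the program of Lemma 7. This proves the lemma with $r:=-\varrho/2$. ■
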